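# How Much Public Data Must Be Spent on Pretraining?

Claude

*Autonomous unpublished manuscript*

## Abstract

Public data improves differentially private training, and experiments indicate that it helps most when it is used first. We determine the cost of using it later. A learner has $m$ public examples and an arbitrarily large number $n$ of private ones. It may use $t$ public examples before private training and all $m$ afterwards. Write $T=t+1$.

For **every** binary class that cannot be learned from private data alone, the worst-case excess risk is $\Omega(T^{-1/4}m^{-3/4})$. This holds for all $n$, all finite $\varepsilon$, and all $\delta\le 1/(10n)$. The rate is attained, up to one logarithm, for every fixed neural architecture, and more generally for every class definable in an o-minimal structure. For these classes, excess risk $\alpha$ takes about $\alpha^{-1}$ public examples with pretraining, $\alpha^{-4/3}$ with post-training only, and $\alpha^{-2}$ with no private data.

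Over all VC classes the worst rate is $(Tm)^{-1/2}$, up to a logarithm, and it occurs in VC dimension at most two. That class is learnable with unlabeled public pretraining. If the unlabeled data comes afterwards, no amount of public and private data beats random guessing by more than $O(n\delta)$.

## 1 Introduction

Differential privacy (DP) [DMNS06] limits what a trained model reveals about any one training example. Its cost in accuracy is routinely reduced by pretraining on public data. Ganesh et al. [GHN+23] asked why this step appears to be indispensable. They built a loss on which public pretraining followed by private fine-tuning succeeds, while either dataset alone fails. They also ran an experiment that divides a fixed budget of public training between the periods before and after private training. Accuracy was highest when the whole budget came first.

The theorem and the experiment address different questions. The theorem does not compare the two orders. It concerns one designed loss, and its gap closes with polynomially more private data. The experiment suggests a general law, under which public data loses value when it is postponed.

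We prove such a law for binary classification and find its exponents (Table 1).

| Class | Excess risk is | Labeled public data | Unlabeled public data |
|---|---|---|---|
| Every class of infinite Littlestone dimension | at least | $T^{-1/4}m^{-3/4}$ | $(Tm)^{-1/2}$ |
| Every fixed neural architecture | at most | $T^{-1/4}m^{-3/4}\log m$ | $(Tm)^{-1/2}\log m$ |
| Every VC class | at most | $(Tm)^{-1/2}\log m$ | $T^{-1}\log m$ |
| One class of VC dimension at most two | at least | $(Tm)^{-1/2}$ | $T^{-1}$ |

*Table 1: Minimax excess risk, up to constants, with unlimited private data, when $t=T-1$ of the $m$ public examples are available for pretraining. Classes of finite Littlestone dimension are exactly those that need no public data [ABLMM22].*

Thresholds on a line explain the exponent $3/4$. A private algorithm can learn the shape of the distribution, for instance that the best threshold is the median. In the worst case it cannot say where the median is. Public data used afterwards locates the median within a window of mass $m^{-1/2}$. Only $\sqrt m$ public examples fall in that window, so a label bias of $m^{-1/4}$ there goes undetected. The resulting loss is $m^{-1/2}\cdot m^{-1/4}$. Public data used beforehand instead supplies landmarks, spaced $1/m$ apart in mass, to which the private algorithm can point.

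**Main contributions:** Section 2 proves the lower bounds. They allow arbitrary private releases and arbitrary post-training. In particular, whenever a class needs public data, matching full pretraining up to logarithms requires $t\ge m/\mathrm{polylog}(m)$. Section 2 also gives two settings where private data is essentially worthless without pretraining: wide ReLU networks, and a fixed class of VC dimension at most two.

Section 3 gives matching procedures under pure DP, with $n$ polynomial in $m$. The main step is to describe a classifier entirely through correlations among other classifiers, so that it can be reconstructed from a sample its describer has never seen.

### 1.1 Other Related Work

Learning with public and private examples was introduced in [BNS13]. Alon, Bassily and Moran [ABM19] showed that $\tilde\Theta(1/\alpha)$ public examples are necessary and sufficient for a VC class of infinite Littlestone dimension. This is the closest earlier theorem, and it is the endpoint $t=m$ of Table 1. Bounds for query release, optimization and distribution shift [BCM+20, LLHR23, STU25] likewise let the private algorithm see all the public data. The order of interaction has been studied in a different model, which combines a curator with locally private users [BKNSS19].

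Ramsey's theorem was first used against private learners in [ALMM19], and [DS26] extends the resulting bound for thresholds to $\delta=O(1/n)$. Those results say that a private classifier is inaccurate. We need more, because an inaccurate release could still be useful to someone holding public data. Lemma 2.1 therefore controls the entire release in total variation. It uses the fact that bounded inner products cannot encode a long linear order, an idea going back to [KM81].

Our class in Section 2.4 uses random Cayley graphs [AR94], the $L^1$ Poincaré inequality for expanders [LLR95], and the fact that systems of unique paths have VC dimension at most two [ADFGW11]. Hidden chains in VC dimension two [ST26] and cliques in random graphs [MSY26] have recently given other lower bounds for private learning. Our upper bounds use the public covers of [BNS13, ABM19]. Identifying a classifier by correlations is in the spirit of Chow's theorem [Cho61].

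### 1.2 Background on differential privacy and agnostic learning

The domain $\mathcal X$ is countable, for example $\mathbb Q^d$, which avoids questions of measurability. Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$. For a distribution $\tau$ on $\mathcal X\times\{\pm1\}$, write $\mathcal L(h)=\Pr_\tau[h(x)\ne y]$ and $\|f\|=\mathbb E_\tau|f|$. We set $\operatorname{sgn}(0)=1$. The letters $c,C$ denote positive absolute constants.

**Definition 1.1.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for every event $E$ and all inputs $D,D'$ that differ in one entry.

**Definition 1.2.** Let $m,n\ge1$ and $0\le t\le m$. Draw $D_{pub}\sim\tau^m$ and $D_{priv}\sim\tau^n$ independently. Let $D_{pre}$ be the first $t$ public examples and $D_{post}$ the rest. A *procedure* computes
$$W=\mathcal A(D_{pre},D_{priv}),\qquad \hat h=\mathcal B(W,D_{pub}),$$
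where $\mathcal A(D_{pre},\cdot)$ is $(\varepsilon,\delta)$-DP for every $D_{pre}$. The release $W$ lies in any measurable space, $\mathcal B$ may be randomized, and $\hat h$ may be any classifier. Define
$$R(t,m,n)=\inf_{\mathcal A,\mathcal B}\ \sup_\tau\ \Big(\mathbb E\,\mathcal L(\hat h)-\inf_{h\in\mathcal H}\mathcal L(h)\Big).$$
Define $R^u(t,m,n)$ in the same way with all public labels withheld.

We use three standard results.

**Lemma 1.3** (Shelah; see [ALMM19, Theorem 3]). If $\mathcal H$ has infinite Littlestone dimension, then for every $N$ there are distinct $x_0,\dots,x_N\in\mathcal X$ and $h_1,\dots,h_N\in\mathcal H$ with $h_\theta(x_z)=\operatorname{sgn}(z-\theta)$.

**Lemma 1.4** ([BBL05, Theorem 5.1], [Hau95]). Let $\mathcal F$ be a $\pm1$-valued class of VC dimension at most $v$, where $v\ge1$.

1. Let $\hat{\mathbb E}$ average over $\ell$ independent examples, with $1\le\ell\le m$, and put $\kappa=Cv\log(2m)/\ell$. With probability at least $1-1/(2m)$, all $f,f'\in\mathcal F$ and $\phi\in\{f-f',|f-f'|\}$ satisfy
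$$|\mathbb E\phi-\hat{\mathbb E}\phi|\le\sqrt{\kappa\|f-f'\|}+\kappa.$$
2. For $0<\eta\le1$, the class $\mathcal F$ contains an $\eta$-net in $\|\cdot\|$ of size at most $(C/\eta)^{Cv}$.

The first part is the relative deviation inequality applied to the sets $\{f>f'\}$. We also use that Boolean combinations of a bounded number of members of $\mathcal F$ form a class of VC dimension $O(v)$.

**Lemma 1.5** (Exponential mechanism [MT07]). Suppose each element of a finite set $\mathcal M$ has a score of sensitivity one. Some $(\varepsilon,0)$-DP algorithm selects an element whose expected score exceeds the minimum by at most $2(\log|\mathcal M|+1)/\varepsilon$.

## 2 Necessity of pretraining for every class that needs public data

Throughout this section, $n\ge1$ and $\varepsilon<\infty$ are arbitrary and $\delta\le1/(10n)$. Full proofs are in Appendix B.

### 2.1 What a private release can reveal

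A *block system* in $[N]$ is a sequence $J=(J_1,\dots,J_K)$ of nonempty subsets with $\max J_a<\min J_{a+1}$. For an algorithm $\mathcal A$ on $[N]^r$ and $a\in[K]^r$, let $\mathcal A[J,a]$ be its output law when the inputs are independent and the $i$-th is uniform on $J_{a_i}$.

**Lemma 2.1.** For all $n,K,\varepsilon,\delta$ and $\gamma>0$, there are an integer $N$ and a random block system $J$ in $[N]$ with the following property. Let $r\le n$, let $\mathcal A$ be any $(\varepsilon,\delta)$-DP algorithm on $[N]^r$, and let $a,a'\in[K]^r$ each have distinct entries, in the same relative order. Then
$$\mathbb E_J\,\mathrm{TV}\big(\mathcal A[J,a],\mathcal A[J,a']\big)\le n\delta+\gamma .$$

The release thus reveals little beyond the relative order of its inputs, even to an observer who knows $J$. The law of $J$ does not depend on $\mathcal A$. We may therefore apply the lemma after conditioning on anything independent of $J$.

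### 2.2 Construction

Say that $\mathcal H$ *contains $k$ independent thresholds* if, for every $N$, some subset of $\mathcal X$ can be identified with $\{0,\dots,N\}^k$ so that each function
$$z\mapsto\prod_{j=1}^k\operatorname{sgn}(z_j-\theta_j),\qquad\theta\in[N]^k,$$
is the restriction of a member of $\mathcal H$. By Lemma 1.3, infinite Littlestone dimension gives this property with $k=1$.

**The parameters:** Put $\gamma=1/200$ and
$$q=\frac1{8T},\qquad w=\min\Big\{\frac1{4\sqrt{qm}},\frac1{kq}\Big\},\qquad \beta=\min\Big\{\frac12,\frac1{4\sqrt{qwm}}\Big\}.\tag{1}$$
For unlabeled public data take $\beta=1$ instead. Since $qm\ge1/16$, we have $w\le1$.

Partition $\mathbb R$ into $K$ consecutive intervals, all but the first closed on the left, with $0$ and $w$ among the left endpoints. Require each interval to have mass at most $\gamma/n^2$ under both $\mathcal N(0,1)$ and $\mathcal N(w,1)$. Let $\operatorname{cell}(u)\in[K]$ index the interval containing $u$. Draw independent block systems $J=(J^1,\dots,J^k)$ from Lemma 2.1.

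**The distributions:** For $b\in\{0,1\}^k$, an example from $\tau_{J,b}$ is generated as follows.

- Each coordinate is independently *active* with probability $q$. An inactive coordinate has $z_j=0$.
- An active coordinate draws $\xi_j\sim\mathcal N(0,1)$, sets $u_j=\xi_j+wb_j$, and takes $z_j$ uniformly from $J^j_{\operatorname{cell}(u_j)}$.
- Let $s_j=1$ if coordinate $j$ is active and $\xi_j\ge0$, and $s_j=-1$ otherwise. The label has conditional mean $\beta\prod_js_j$.

We have $s_j=\operatorname{sgn}(z_j-\theta_j)$ for $\theta_j=\min J^j_{\operatorname{cell}(wb_j)}$. Hence $\mathcal H$ contains a Bayes classifier $h_b$. Flipping $b_j$ moves the data and the threshold together, which preserves the relative order and the labels of a sample.

### 2.3 Analysis

**Theorem 2.2.** If $\mathcal H$ contains $k$ independent thresholds, then
$$R(t,m,n)\ge c\min\Big\{\frac{k}{T^{1/4}m^{3/4}},\sqrt{\frac km},1\Big\},\qquad R^u(t,m,n)\ge c\min\Big\{\frac k{\sqrt{Tm}},1\Big\}.$$
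In particular, every class of infinite Littlestone dimension has $R\ge cT^{-1/4}m^{-3/4}$ and $R^u\ge c(Tm)^{-1/2}$.

*Proof sketch.* None of the three sources of information reveals $b_j$. The pretraining examples are usually all inactive in coordinate $j$. When they are, Lemma 2.1 shows that the release hardly depends on $b_j$. The other public examples contribute KL divergence $O(mqw^2+mqw\beta^2)$, which (1) keeps small. Each unknown bit costs $\Omega(qw\beta)$, and Assouad's method adds these costs. ∎

**Wide networks:** Consider the following ReLU architecture on $\mathbb Q^k$, with $k\ge2$. The first hidden layer has two units per input coordinate, each reading only that coordinate. The second hidden layer has one unit and the third has $k$. The output is the sign of an affine function of the third layer. There are $O(k)$ weights and constant depth, so the VC dimension is $O(k\log k)$ [BHLM19].

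On integers, $(z-\theta+1)_+-(z-\theta)_+=\mathbf 1[z\ge\theta]$. The second layer can thus compute the number $S$ of thresholds reached. Every function of $S\in\{0,\dots,k\}$ is an affine function of the values $(S-i)_+$ for $0\le i<k$. The architecture therefore contains $k$ independent thresholds.

For $k\le m\le k^2$, Theorem 2.2 gives $R(0,m,n)\ge c\sqrt{k/m}$. Empirical risk minimization on the public data alone achieves $O(\sqrt{k\log k/m})$. So without pretraining, unlimited private data improves the rate by at most a factor $O(\sqrt{\log k})$. With $t=m$, Theorem 3.1 gives $\tilde O(k/m)$.

### 2.4 A class for which pretraining is indispensable

For a fixed network, private data does help without pretraining once $m$ is large (Theorem 3.3). We now give one class for which it never improves the rate.

For each $N\ge2$, choose an integer $M$ and lists $\Gamma_2,\dots,\Gamma_N$ of elements of $\mathbb F_2^M$ with two properties.

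- **(W1)** Every nontrivial character has average at most $1/3$ in absolute value on every list.
- **(W2)** Different ways of choosing one entry from each list have different sums.

Random lists have both properties (Appendix B.3). A *walk* is a sequence $Z=(Z_1,\dots,Z_N)$ in $\mathbb F_2^M$ with $Z_i-Z_{i-1}\in\Gamma_i$. The domain consists of a point $\bot$ and all triples $(N,i,x)$ with $N\ge2$, $i\in[N]$ and $x\in\mathbb F_2^{M-1}$.

A walk of length $N$ defines a classifier $h_Z$. It equals $1$ at $(N,i,x)$ when $Z_i=(x,1)$, and equals $-1$ everywhere else. Let $\mathcal H_{walk}$ consist of all these classifiers.

**Theorem 2.3.** The class $\mathcal H_{walk}$ has VC dimension at most two, and
$$R(t,m,n)\ge\frac c{\sqrt{Tm}},\qquad R^u(t,m,n)\ge\frac cT,\qquad R^u(0,m,n)\ge\frac12-\frac94\,n\delta .$$
The bounds on $R^u$ hold on realizable distributions, even if $\mathcal B$ is given the exact distribution of the features.

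By Theorem 3.1, constantly many unlabeled pretraining examples and constantly many private examples learn this class to excess risk $0.01$ with $\varepsilon=1$. In the opposite order, no finite amount of data does.

*Proof sketch.* Place the examples on an early part of a random walk. By Lemma 2.1, the release would have almost the same law if they came from a later part. By (W1), a quantity that can be computed from either part is nearly constant. The release is therefore almost independent of the walk. Flipping the last bit of every $Z_i$ gives an equally likely walk, with the same features and opposite labels. ∎

## 3 Matching procedures

In this section $m\ge2$, $0<\varepsilon\le1$ and $\delta=0$. Full proofs are in Appendix C.

### 3.1 Arbitrary VC classes

**Theorem 3.1.** If $\mathcal H$ has VC dimension $v\ge1$ and $n\ge Cm^4/\varepsilon$, then
$$R(t,m,n)\le \frac{Cv\log m}{\sqrt{Tm}},\qquad R^u(t,m,n)\le \frac{Cv\log m}T .$$

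The private phase releases a labeling of the pretraining examples. This locates a good classifier within distance $\tilde O(v/T)$, and post-training minimizes the empirical risk inside that ball. By Theorem 2.3, the powers of $T$ and $m$ are optimal.

### 3.2 Neural architectures

For natural classes the release can say much more. The property that allows this is that, wherever two classifiers disagree, a simpler classifier tells which of them is larger.

**Definition 3.2.** Let $\mathcal G_1,\dots,\mathcal G_p$ be nonempty classes of $\pm1$-valued functions on $\mathcal X$, and let $s\ge1$. Let $\mathcal U_j$ consist of the Boolean combinations of at most $s$ members of $\mathcal G_1\cup\dots\cup\mathcal G_{j-1}$. In particular, $\mathcal U_1$ consists of the two constants. We call $\mathcal H$ *layered* if these objects can be chosen so that:

1. $\mathcal H\subseteq\mathcal U_{p+1}$;
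2. for all $j\le p$ and $g,g'\in\mathcal G_j$, some $u\in\mathcal U_j$ satisfies $|g'-g|=u\cdot(g'-g)$ pointwise.

For example, let $\mathcal G_j$ be the halfspaces $x_j>f(x_1,\dots,x_{j-1})$ and $x_j\ge f(x_1,\dots,x_{j-1})$, with $f$ affine. Two of them are compared by the sign of $f-f'$, which is a halfspace in fewer variables.

**Theorem 3.3.** For every layered class there is a constant $C_{\mathcal H}$ such that, whenever $n\ge m^{C_{\mathcal H}}/\varepsilon$,
$$R(t,m,n)\le \frac{C_{\mathcal H}\log m}{T^{1/4}m^{3/4}},\qquad R^u(t,m,n)\le \frac{C_{\mathcal H}\log m}{\sqrt{Tm}}.$$
Every family of classifiers on $\mathbb R^d$ that is definable in an o-minimal expansion of the real field is layered, as is its restriction to any $\mathcal X\subseteq\mathbb R^d$.

The real field with the exponential and Gaussian error functions is o-minimal [Wil96, Spe99]. The theorem therefore covers every fixed architecture built from arithmetic, comparisons, ReLU, sigmoid, GELU, normalization and softmax attention. If the class has infinite Littlestone dimension, both bounds match Theorem 2.2 up to $O(\log m)$.

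*Proof sketch.* Take a fine net of every layer. The release lists the correlations between net elements and Boolean combinations of lower net elements. Post-training searches for any functions whose empirical correlations match the list.

Condition 2 expresses the distance between a net element and its reconstruction as a difference of two correlations with a lower layer. By induction on the layers, the reconstruction is as accurate as the correlations, up to a constant. Pretraining supplies approximations of all net elements within distance $\tilde O(1/T)$. Subtracting them reduces the variance, so the correlations are estimated within $\tilde O((Tm)^{-1/2})$. Empirical risk minimization in a ball of that radius gives the labeled rate. ∎

## 4 Discussion

Ganesh et al. [GHN+23] proposed that pretraining selects a good basin. Our results identify a related role that more private data cannot fill. The holder of the private data may know which classifier is best and still be unable to name it privately. Pretraining provides the reference points needed to name it. The walk class is the extreme case, since the choice that cannot be communicated is between just two opposite labelings.

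The results have several limits.

- The hard distributions need numerical precision that grows extremely quickly with $n$. This is unavoidable for thresholds, which are privately learnable on $N$ points from a number of examples polynomial in $\log^*N$ [KLMNS20].
- Some condition on $\delta$ is needed. With $\delta=\ell/n$, one can publish $\ell$ random private examples and pretrain on them.
- Our procedures are not computationally efficient, and $C_{\mathcal H}$ can be very large.
- Our budget counts examples, whereas the experiment in [GHN+23] counts epochs.

Two questions remain open. Can the factor $\log m$ be removed? Does any VC class have a rate strictly between the exponents of Theorems 3.1 and 3.3?

## A Notation Reference

| Notation | Meaning |
|---|---|
| $m,\ n$ | numbers of public and private examples |
| $t,\ T$ | number of pretraining examples, and $t+1$ |
| $\mathcal A,\ W,\ \mathcal B$ | private phase, its release, and post-training |
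| $R,\ R^u$ | minimax excess risk with labeled and unlabeled public data |
| $J$ | block system, or a tuple of block systems |
| $q,\ w,\ \beta$ | activity probability, shift and label bias |
| $\mathcal G_j,\ \mathcal U_j$ | layer $j$, and Boolean combinations of lower layers |

## B Missing Details from Section 2

### B.1 Proof of Lemma 2.1

**Reduction to single moves:** A *move* is a pair of strictly increasing tuples in $[K]^r$, for some $1\le r\le n$, that differ in exactly one coordinate. There are finitely many moves. It suffices to prove the bound $\delta+\gamma/n$ for every move and every algorithm.

To see this, permute the inputs of $\mathcal A$ so that $a$ and $a'$ are both increasing. Each can be lowered to their coordinatewise minimum one coordinate at a time, from left to right, and stays strictly increasing throughout. Each coordinate changes in at most one of the two processes. So at most $n$ moves connect $a$ to $a'$, and the triangle inequality applies.

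**One algorithm for each move:** Put $\zeta=(\gamma/n)^2/2$ and $L=\lceil e^\varepsilon/\zeta\rceil$. We first prove the following claim for all sufficiently large $N$. If each move $\mu=(a,a')$ is assigned an $(\varepsilon,\delta)$-DP algorithm $\mathcal A_\mu$, then some block system $J$ satisfies
$$\mathrm{TV}\big(\mathcal A_\mu[J,a],\mathcal A_\mu[J,a']\big)\le\delta+\gamma/n\quad\text{for every }\mu.\tag{2}$$

Fix a move of length $r$ that changes coordinate $i$. For $x\in[N]^r$, let $P_x$ be the law of $\mathcal A_\mu(x)$. Let $Q_x$ be the law when $x_i$ is replaced by $1$, so that $Q_x$ does not depend on $x_i$. By privacy, the measure $P_x\wedge e^\varepsilon Q_x$ has mass at least $1-\delta$. Let $\rho_x\in[0,e^\varepsilon]$ be its density with respect to $Q_x$. If $x$ and $x'$ agree outside coordinate $i$, define
$$\langle x,x'\rangle_\mu=\int\rho_x\rho_{x'}\,dQ_x\in[0,e^\varepsilon].$$

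Color each set $\{y_1<\dots<y_{n+1}\}\subseteq[N]$ as follows. For each move $\mu$, form $x$ and $x'$ from $(y_1,\dots,y_{r+1})$ by deleting $y_{i+1}$ and $y_i$ respectively, and record $\lfloor\langle x,x'\rangle_\mu/\zeta\rfloor$. The number of colors is bounded independently of $N$ and of the algorithms.

For large $N$, Ramsey's theorem gives a set of size $KL+n$ all of whose $(n+1)$-subsets have the same color. Cut its first $KL$ elements into consecutive blocks $J_1,\dots,J_K$ of size $L$. The last $n$ elements serve to pad an $(r+1)$-subset of the blocks to size $n+1$.

Fix $\mu=(a,a')$ and condition on all inputs except the $i$-th. Write $\rho_z$ for the density when that input is $z\in J_{a_i}\cup J_{a'_i}$, and $Q$ for the common reference measure. Every such $z$ lies above the earlier inputs and below the later ones. Hence there is $\alpha\ge0$ with $\int\rho_z\rho_{z'}\,dQ\in[\alpha,\alpha+\zeta]$ for all $z\ne z'$.

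Let $\lambda_z=1/L$ on $J_{a_i}$ and $\lambda_z=-1/L$ on $J_{a'_i}$. Since $\sum_z\lambda_z=0$,
$$\int\Big(\sum_z\lambda_z\rho_z\Big)^2dQ=\sum_{z,z'}\lambda_z\lambda_{z'}\Big(\int\rho_z\rho_{z'}\,dQ-\alpha\Big)\le4\zeta+\frac{2e^\varepsilon}L\le6\zeta .$$
Each of the two conditional output laws exceeds its truncated version by mass at most $\delta$. By Cauchy–Schwarz, their total variation distance is at most $\delta+\frac12\sqrt{6\zeta}\le\delta+\gamma/n$. Averaging over the other inputs proves (2).

**One distribution for all algorithms:** To each move and each DP algorithm, associate the vector of total variation distances indexed by the finitely many block systems in $[N]$.

For a fixed move, these vectors form a convex set. Indeed, choosing one of finitely many DP algorithms at random and announcing the choice preserves privacy and averages the vectors. So any convex combination of our vectors can be written with one algorithm per move. By (2), it has a coordinate at most $\delta+\gamma/n$.

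The convex hull is therefore disjoint from the open convex set of vectors whose coordinates all exceed $\delta+\gamma/n$. A separating hyperplane has a nonnegative normal. Normalized to sum to one, this normal is the required law of $J$. ∎

### B.2 Proof of Theorem 2.2

Fix $b$ and $j$, and let $b'$ be $b$ with bit $j$ flipped. Let $\Delta_J$ be the total variation distance between the laws of $(W,D_{pub})$ under $\tau_{J,b}$ and $\tau_{J,b'}$. We show that $\mathbb E_J\Delta_J\le1/2$. For a fixed distribution, $D_{post}$ is independent of $(D_{pre},W)$, so the two parts can be bounded separately.

**The post-training data:** An example is obtained from the activity bits, the values $u_i$ and the label through a channel that does not depend on $b$. As functions of the activity bits and the $u_i$, the two conditional laws of the label differ only when coordinate $j$ is active and $0\le u_j<w$. This event has probability at most $0.4qw$.

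For $\beta\le1/2$, the KL divergence between signs of means $\beta$ and $-\beta$ is $\beta\log\frac{1+\beta}{1-\beta}\le2.2\beta^2$. By (1), the divergence between the two laws of $D_{post}$ is at most
$$m\big(qw^2/2+qw\beta^2\big)\le\tfrac1{32}+\tfrac1{16}<\tfrac18 .$$
For unlabeled data only the first term is present. Pinsker's inequality bounds the total variation distance by $1/4$.

**The pretraining data and the release:** Couple the two experiments by giving each pretraining and private example the same activity bits, values $\xi_i$, label, and coordinates $z_i$ for $i\ne j$. Condition on these variables and on $J^i$ for $i\ne j$. All of them are independent of $J^j$.

Except with probability $tq\le1/8$, no pretraining example is active in coordinate $j$. Then $D_{pre}$ is fixed and is the same in both experiments.

Except with probability $2\binom n2\gamma/n^2\le\gamma$, the private examples active in coordinate $j$ occupy distinct cells in each experiment. Their relative order is then the same in both, because a shift preserves order.

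When both events hold, the release is an $(\varepsilon,\delta)$-DP function of the at most $n$ undetermined values $z_j$, and Lemma 2.1 applies. By convexity of total variation,
$$\mathbb E_J\Delta_J\le\tfrac14+\tfrac18+\gamma+(n\delta+\gamma)\le\tfrac12 .$$

**Summing over the coordinates:** Let $I_j$ be the union of the blocks $J^j_a$ with $\operatorname{cell}(0)\le a<\operatorname{cell}(w)$. Let $E_j$ be the set of $z$ with $z_j\in I_j$ and $z_i\notin I_i$ for all $i\ne j$. The sets $E_j$ are disjoint, and $h_b=-h_{b'}$ on $E_j$.

Write $\pi_b$ for the feature distribution of $\tau_{J,b}$. On $[0,w]$ both Gaussian densities lie between $0.24$ and $0.4$. Since $kqw\le1$,
$$\sum_{z\in E_j}\min\{\pi_b(z),\pi_{b'}(z)\}\ge0.24\,qw\,(1-0.4qw)^{k-1}\ge qw/7 .$$
For each $z\in E_j$,
$$\Pr\nolimits_b[\hat h(z)\ne h_b(z)]+\Pr\nolimits_{b'}[\hat h(z)\ne h_{b'}(z)]\ge1-\Delta_J .$$

The excess risk under $\tau_{J,b}$ equals $\beta\sum_z\pi_b(z)\Pr_b[\hat h(z)\ne h_b(z)]$. Average over $J$ and a uniform $b$, pairing $b$ with $b'$ on each $E_j$. The average excess risk is at least $k\beta qw/28$.

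By (1), $qw=\min\{(128\,Tm)^{-1/2},1/k\}$. With $\beta=1$ this proves the unlabeled bound. In the labeled case $\beta qw=\min\{qw/2,\frac14\sqrt{qw/m}\}$, so
$$R\ge c\min\big\{k(Tm)^{-1/2},\ 1,\ kT^{-1/4}m^{-3/4},\ \sqrt{k/m}\big\}.$$
Since $T\le2m$, the first term is at least $2^{-1/4}$ times the third and can be dropped. ∎

### B.3 Proof of Theorem 2.3

**The lists exist:** Fill each list with $18M$ independent uniform elements. By Hoeffding's inequality, (W1) fails with probability at most $N2^M\cdot2e^{-M}$. Two different choices of entries have the same sum with probability $2^{-M}$. So (W2) fails with probability at most $(18M)^{2N}2^{-M}$. Both bounds tend to zero as $M\to\infty$.

**The VC dimension:** Suppose three points are all positive under $h_Z$. They have the same $N$ and distinct levels $i<j<l$. If $h_{Z'}$ is positive on the outer two, then $Z'_i=Z_i$ and $Z'_l=Z_l$. By (W2), the two walks take the same steps between levels $i$ and $l$. Thus $Z'_j=Z_j$, and the pattern $(+,-,+)$ is impossible.

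**A mixing inequality:** Let $Z$ be a random walk with a uniform start and independent uniform steps. Let $\bar Z$ flip the last bit of every $Z_i$. It has the same law as $Z$.

Let $f$ be a function of $Z_{\le i}$ and $f'$ a function of $Z_{>i}$, with variances $V$ and $V'$. By the Markov property, their covariance equals that of $\mathbb E[f\mid Z_i]$ and $\mathbb E[f'\mid Z_{i+1}]$. Expanding in characters and using (W1) bounds it by $\frac13\sqrt{VV'}$. Therefore
$$\mathbb E(f-f')^2\ge V+V'-\tfrac23\sqrt{VV'}\ge\tfrac89V,\qquad\mathbb E\big(f(Z)-f(\bar Z)\big)^2\le4V .$$
For $\{0,1\}$-valued functions this gives $\mathbb E|f(Z)-f(\bar Z)|\le\frac92\,\mathbb E|f-f'|$.

Now let $F_Z$ and $F'_Z$ be probability measures that depend only on $Z_{\le i}$ and $Z_{>i}$ respectively. There are finitely many of them, so they have densities with respect to a common measure. Apply the last inequality to the indicators that these densities, at a given point, exceed a given level. Integrating over levels and points yields
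$$\mathbb E\,\mathrm{TV}(F_Z,F_{\bar Z})\le\tfrac92\,\mathbb E\,\mathrm{TV}(F_Z,F'_Z).\tag{3}$$

**The distributions:** Let $q,\beta,\gamma\in(0,1]$ be chosen below, and put $K_0=\lceil n^2/\gamma\rceil$. Take $N$ and $J$ from Lemma 2.1 with $K=2K_0$. Independently draw a random walk $Z$ of length $N$.

With probability $1-q$, an example from $\tau_{J,Z}$ is $(\bot,-1)$. Otherwise it is active. It draws $a$ uniformly from $[K_0]$ and a level $i$ uniformly from $J_a$. Its feature is $(N,i,x_i)$, where $x_i$ consists of the first $M-1$ bits of $Z_i$. Its label is $h_Z(N,i,x_i)$ times an independent sign of mean $\beta$.

The distributions $\tau_{J,Z}$ and $\tau_{J,\bar Z}$ have the same feature distribution. Their Bayes classifiers $h_Z$ and $h_{\bar Z}$ disagree on every active feature.

**The release:** Fix $D_{pre}$ to be $t$ copies of the inactive example. Let $F_Z$ be the law of the release given $J$ and $Z$. Let $F'_Z$ be its law when every active private example uses $J_{a+K_0}$ in place of $J_a$.

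Condition on $Z$, the activity bits, the indices $a$ and the noise signs. The release is then a DP function of the levels. The indices are distinct except with probability $\gamma$. Lemma 2.1 gives $\mathbb E_{J,Z}\mathrm{TV}(F_Z,F'_Z)\le n\delta+2\gamma$. For each $J$, apply (3) with $i=\max J_{K_0}$ to obtain
$$\mathbb E_{J,Z}\,\mathrm{TV}(F_Z,F_{\bar Z})\le\tfrac92(n\delta+2\gamma).$$

**The risk:** Let $\Delta_{post}$ bound the distance between the laws of $D_{post}$ under $Z$ and $\bar Z$. Some pretraining example is active with probability at most $tq$. Pairing $Z$ with $\bar Z$ as in B.2, the average excess risk is at least
$$\frac{q\beta}2\Big(1-\Delta_{post}-tq-\tfrac92(n\delta+2\gamma)\Big).\tag{4}$$

For unlabeled data, $\Delta_{post}=0$. This remains true if $\mathcal B$ receives the feature distribution, which is the same under $Z$ and $\bar Z$. We make three choices of parameters.

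- For unlabeled data and $t=0$, take $q=\beta=1$ and let $\gamma\to0$. Then (4) tends to $\frac12-\frac94n\delta$.
- For unlabeled data and any $t$, take $q=1/(8T)$, $\beta=1$ and $\gamma=1/200$. The last subtracted term in (4) is below $1/2$, so (4) is at least $3q/16$.
- For labeled data, keep these values of $q$ and $\gamma$, and take $\beta=1/(8\sqrt{qm})\le1/2$. The divergence for $D_{post}$ is at most $2.2mq\beta^2<1/8$, so $\Delta_{post}\le1/4$. Then (4) is at least $q\beta/16=\sqrt{q/m}/128$. ∎

## C Missing Details from Section 3

### C.1 From a short message to a private procedure

Let $S_0$ be the first $t_0=\min\{t,\lfloor m/2\rfloor\}$ public examples, and let $S_1$ be the others. The private phase will look only at $S_0$. Write $\hat{\mathbb E}$ for the average over $S_1$.

Let $\mathcal U\supseteq\mathcal H$ be a VC class containing the constant $1$. Let $\mathcal F$ consist of the functions $u(x)u'(x)$ and $y\,u(x)$ for $u,u'\in\mathcal U$. Its VC dimension is at most some $v'=O(\mathrm{VC}(\mathcal U)+1)$. For a large constant $C$, put
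$$r_0=\frac{Cv'\log m}T,\qquad\kappa=\frac{Cv'\log m}{m+1},\qquad\text{so that}\quad\frac1m\le\kappa\le r_0 .$$
Call $(S_0,S_1)$ *good* if the following hold for all $f,f'\in\mathcal F$.

- **(G0)** If $f=f'$ on $S_0$, then $\|f-f'\|\le r_0$.
- **(G1)** For $\phi\in\{f-f',|f-f'|\}$, we have $|\mathbb E\phi-\hat{\mathbb E}\phi|\le\sqrt{\kappa\|f-f'\|}+\kappa$.

By Lemma 1.4, the samples are good with probability at least $1-1/m$. Here we use $|S_1|\ge m/2$, and $t_0\ge T/4$ when $t_0\ge1$. When $t_0=0$ we have $r_0\ge2$, so (G0) is trivial. Condition (G1) implies
$$\tfrac12\|f-f'\|-\tfrac32\kappa\le\hat{\mathbb E}|f-f'|\le\tfrac32\|f-f'\|+\tfrac32\kappa.\tag{5}$$

A *locator of radius $r$* consists of a finite set $\mathcal M$ of messages and a map $\operatorname{Loc}(\omega,S_0,S_1)\in\mathcal U$ that ignores labels. It must have the following property. For all $\tau$, $h\in\mathcal H$ and $S_0$, there is $\omega\in\mathcal M$, **not depending on $S_1$**, such that $\|\operatorname{Loc}(\omega,S_0,S_1)-h\|\le r$ whenever $(S_0,S_1)$ is good.

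**Lemma C.1.** Suppose there is a locator of radius $r\ge\kappa$, and $n\ge Cm^3\log(2|\mathcal M|)/\varepsilon$. Then $R^u=O(r)$ and $R=O(\sqrt{\kappa r})$.

*Proof.* We first define $\mathcal B$. Let $h_0=\operatorname{Loc}(\omega,S_0,S_1)$. With unlabeled data, $\mathcal B$ returns $h_0$. With labeled data, it minimizes the error on $S_1$ among all $h'\in\mathcal H$ with $\hat{\mathbb E}|h'-h_0|\le3r$. It returns $h_0$ if there is no such $h'$.

Choose $h\in\mathcal H$ whose error is within $1/m$ of the infimum. Let $\omega$ be its message, and suppose the samples are good. Then $\mathcal L(h_0)\le\mathcal L(h)+r/2$.

In the labeled case, (5) shows that $h$ is feasible and that every feasible $h'$ has $\|h'-h_0\|\le9r$. Hence $\|h'-h\|\le10r$. The loss of $h$ on $(x,y)$ is $(1-yh(x))/2$. Applying (G1) to $yh'$ and $yh$ shows that the empirical minimizer has error at most $\mathcal L(h)+\frac12(\sqrt{10\kappa r}+\kappa)$.

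For fixed $S_0$, let $\Lambda(\omega)=\mathbb E_{S_1}\mathcal L(\mathcal B(\omega,S_0,S_1))$. The bad event contributes at most $1/m$. So $\mathbb E_{S_0}\min_\omega\Lambda(\omega)$ exceeds $\inf_{\mathcal H}\mathcal L$ by at most the claimed amount.

It remains to choose $\omega$ privately. Form $G=\lceil m^2\log(2|\mathcal M|)/\varepsilon\rceil$ disjoint groups of $|S_1|+1$ private examples. In each group, run $\mathcal B(\omega,S_0,\cdot)$ on all but the last example, and test the result on the last. The score of $\omega$ is the number of groups in which this prediction is wrong.

The score has sensitivity one. Given $S_0$, it is binomial with parameters $G$ and $\Lambda(\omega)$. Hoeffding's lemma gives
$$\mathbb E\max_\omega\big|\operatorname{score}(\omega)/G-\Lambda(\omega)\big|\le\sqrt{\log(2|\mathcal M|)/(2G)}\le1/m.$$
Release a message $W$ using Lemma 1.5. Then $\mathbb E[\Lambda(W)\mid S_0]\le\min_\omega\Lambda(\omega)+O(1/m)$. Since $(S_0,W)$ is independent of $S_1$, the expected error of the procedure is $\mathbb E\Lambda(W)$. ∎

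### C.2 Proof of Theorem 3.1

Take $\mathcal U=\mathcal H\cup\{1\}$ and $\mathcal M=\{\pm1\}^{t_0}$. The locator returns a member of $\mathcal H$ with the given values on $S_0$, or the constant $1$ if there is none. The message for $h$ lists its values on $S_0$. By (G0), the radius is $r_0$. Apply Lemma C.1. ∎

### C.3 Proof of Theorem 3.3

**Finite VC dimension:** Suppose $\mathcal G_j$ shatters a set. Choose $g'$ to have any desired pattern there and $g$ to have the opposite pattern. The function $u\in\mathcal U_j$ in Definition 3.2 then has the desired pattern, so $\mathcal U_j$ also shatters the set. By induction, all $\mathcal G_j$ and $\mathcal U_j$ have finite VC dimension. We use Section C.1 with $\mathcal U=\mathcal U_{p+1}$. From now on, constants may depend on $\mathcal H$.

**Correlations determine a net:** Put $\eta=6\sqrt{\kappa r_0}\ge1/m$. By Lemma 1.4, there is $M=m^{O(1)}$ such that every layer has an $\eta$-net of size at most $M$, under every $\tau$. We use three kinds of objects.

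- A *system* is an array $g=(g_{j,a})_{j\le p,\,a\le M}$ with $g_{j,a}\in\mathcal G_j$.
- A *term* $U$ of level $j$ is a Boolean function of at most $s$ arguments, together with an index $(i,a)$, $i<j$, for each argument. Substituting a system gives a function $U[g]\in\mathcal U_j$.
- A *probe* is a triple $\Phi=(j,a,U)$ with $j\le p$, $a\le M$ and $U$ of level $j$. We write $\Phi[g]=U[g]\,g_{j,a}\in\mathcal F$.

There are $m^{O(1)}$ terms and probes. Changing the arguments of a Boolean function changes it, in $\|\cdot\|$, by at most the sum of the changes in the arguments.

**Lemma C.2.** Suppose each row $(g_{j,a})_{a\le M}$ is an $\eta$-net of $\mathcal G_j$. Let $g'$ be any system with $|\mathbb E\Phi[g']-\mathbb E\Phi[g]|\le\eta$ for every probe. Then $\|g'_{j,a}-g_{j,a}\|\le(4s)^j\eta$ for all $j$ and $a$.

*Proof.* We use induction on $j$. Take $u\in\mathcal U_j$ for the pair $g_{j,a},g'_{j,a}$. Replacing its arguments by net elements gives a term $U$ of level $j$ with $\|u-U[g]\|\le s\eta$. By induction, $\|U[g]-U[g']\|\le s(4s)^{j-1}\eta$. For $j=1$, the function $u$ is constant and both distances are zero. With $\Phi=(j,a,U)$,
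$$\begin{aligned}\|g'_{j,a}-g_{j,a}\|&=\mathbb E[u\,g'_{j,a}]-\mathbb E[u\,g_{j,a}]\\&\le\mathbb E\Phi[g']-\mathbb E\Phi[g]+\|u-U[g']\|+\|u-U[g]\|\\&\le\eta+2s\eta+s(4s)^{j-1}\eta\ \le\ (4s)^j\eta .\qquad∎\end{aligned}$$

**The locator:** A message consists of:

1. a pattern in $\{\pm1\}^{t_0}$ for each index $(j,a)$;
2. a multiple $\nu_\Phi$ of $1/m$ in $[-2,2]$ for each probe;
3. a term $V$ of level $p+1$.

Thus $\log|\mathcal M|=m^{O(1)}$. Call a system *consistent* if it has the given patterns on $S_0$. The locator first picks a consistent system $g^0$, by a fixed rule that depends only on the patterns and the features of $S_0$. It then picks any consistent $g'$ with
$$\big|\hat{\mathbb E}(\Phi[g']-\Phi[g^0])-\nu_\Phi\big|\le\eta/2\quad\text{for every probe }\Phi,\tag{6}$$
and returns $V[g']$. If either choice is impossible, it returns the constant $1$.

Given $\tau$ and $h$, let $g$ be a system of $\eta$-nets. Choose $V$ with $\|V[g]-h\|\le s\eta$. The message for $h$ contains the patterns of $g$, the term $V$, and the numbers $\mathbb E(\Phi[g]-\Phi[g^0])$ rounded within $1/m\le\eta/6$. It does not depend on $S_1$.

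Suppose the samples are good. For every consistent $g'$, the functions $\Phi[g']$ and $\Phi[g^0]$ agree on $S_0$. By (G0) and (G1),
$$\big|(\mathbb E-\hat{\mathbb E})(\Phi[g']-\Phi[g^0])\big|\le\sqrt{\kappa r_0}+\kappa\le\eta/3 .$$
So $g$ itself satisfies (6). Moreover, every consistent solution of (6) has
$$|\mathbb E\Phi[g']-\mathbb E\Phi[g]|\le\eta/2+\eta/3+\eta/6=\eta.$$
Lemma C.2 now gives $\|V[g']-h\|\le s(4s)^p\eta+s\eta$.

This is a locator of radius $r=O(\log m/\sqrt{Tm})$, with $r\ge\kappa$. Since $\sqrt{\kappa r}=O(T^{-1/4}m^{-3/4}\log m)$, Lemma C.1 gives both bounds.

**Definable families are layered:** Let $\{h_\theta\}$ be a definable family on $\mathbb R^d$. We use induction on $d$. For $d=0$ the functions are constant, and the single layer $\{1\}$ suffices.

For $d\ge1$, write $x=(x',x_d)$. By uniform finiteness in o-minimal structures [vdD98, Chapter 3], there is $\ell$ such that each set $\{x_d:h_\theta(x',x_d)=1\}$ has fewer than $\ell$ boundary points. List these points together with $0$ as
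$$f_1(\theta,x')\le\dots\le f_\ell(\theta,x'),$$
repeating the last one if necessary. The functions $f_i$ are definable. Let $\mathcal G$ consist of the $\pm1$ indicators of $x_d>f_i(\theta,x')$ and of $x_d\ge f_i(\theta,x')$, over all $i$ and $\theta$.

The $f_i$ divide the line into $2\ell+1$ points and open intervals, some of which may be repeated or empty. On each piece $h_\theta(x',\cdot)$ is constant. Its value there, taken to be $1$ on an empty piece, is a definable function of $(\theta,x')$. Thus $h_\theta$ is a Boolean combination of $2\ell$ members of $\mathcal G$ and these $2\ell+1$ value functions.

For $g,g'\in\mathcal G$, let $u(x')=1$ if $g(x',\cdot)\le g'(x',\cdot)$ everywhere, and $u(x')=-1$ otherwise. Any two upward rays are nested, so $|g'-g|=u\cdot(g'-g)$. The function $u$ is definable in $x'$ and the two parameter vectors.

The value functions and the functions $u$ form finitely many definable families on $\mathbb R^{d-1}$. Their union is a definable family, so it is layered by induction. Regard its layers as functions on $\mathbb R^d$, append $\mathcal G$ as a new top layer, and multiply $s$ by $4\ell+1$. Both conditions of Definition 3.2 hold. They are pointwise conditions, so they survive restriction to any subset of $\mathbb R^d$. ∎
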